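\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{pifont}
\usepackage{hyperref}

\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\angles}[1]{\langle #1\rangle}
\newcommand{\circledOne}{\text{\ding{172}}}
\newcommand{\circledTwo}{\text{\ding{173}}}
\DeclareMathOperator{\Cons}{Consensus}

\begin{document}

\title{Decentralized Accelerated Method for Private Block-Separable Terms and Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Private Block-Separable Terms and Constraints}
\institute{}
\maketitle

\begin{abstract}
If each agent has its own nonsmooth term, a dimension-free linear rate is impossible in general. We show that the accelerated linear rate is attainable when the private terms and constraint sets split along a common partition of the coordinates into blocks of size $b$. The smooth parts are convex and may couple all coordinates, their average is strongly convex with condition number $\kappa$, and a ball inside the feasible set is known. On a time-varying network with $m$ nodes and condition number $\chi$, our method makes $O(\sqrt\kappa\log(1/\eps))$ gradient calls per node. For fixed $b$, after a polylogarithmic initialization, it makes the same order of subgradient and separation calls and $O(\chi\log m\,\sqrt\kappa\log(1/\eps))$ rounds of gossip and max-consensus. The dependence on $b$ is polynomial, and no proximal oracle or error bound is needed. For fixed $b$, $\kappa\ge4$, $16\le\chi\le\sqrt m$, small $\eps$ and large dimension, the number of rounds has the optimal order among deterministic methods, even for problems with no nonsmooth terms.
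\end{abstract}

\section{Introduction}

In many networked problems the nonsmooth part of the model belongs to the agents. A device has its own operating region and piecewise costs, a sensor has its own robust loss, and a learner has its own regularizer. No agent then knows the total nonsmooth term or the feasible set, so no agent can take a proximal step.

Such terms often act on small groups of variables. Weighted $\ell_1$ distances, coordinatewise quantile losses and boxes act on single coordinates. Group penalties, distances to private points in space, and ball or cone constraints on positions act on a few coordinates each. We ask whether private terms of this kind make a problem harder than a smooth one, when the smooth part couples all variables and the network changes with time. Below, $m$ is the number of nodes, $\kappa$ is the condition number of the average smooth part, and $\chi$ is that of the network.

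\noindent\textbf{Related work}. For smooth problems with uniform local constants, optimal methods are known on static \cite{scaman2017} and time-varying \cite{kovalev2021,li2024} networks. In terms of the global constant $\kappa$, an additional logarithm is necessary \cite{kovalev2026}. For time-varying networks, Yarmoshik and Klimenko \cite{yarmoshik2026} prove that span methods need $\Omega(\chi\log(m/\chi)\sqrt\kappa\log(1/\eps))$ rounds.

Accelerated linear rates are also known for one nonsmooth term shared by all agents. Ye et al.\ \cite{ye2023} treat static networks, with an extra factor logarithmic in $\kappa$ and in the ratio of local to global smoothness. Our starting point is the method of Rogozin, Novitskii and Gasnikov \cite{rogozin2023} for time-varying networks. It makes $O(\chi\log(1/\eps))$ gossip rounds before each proximal step of an accelerated scheme. Both methods require every node to evaluate the proximal operator of the whole nonsmooth term.

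For private terms, the general guarantees are sublinear \cite{shi2015,scaman2018,kovalev2024}. Alghunaim et al.\ \cite{alghunaim2021} show that in high dimension deterministic methods need $\Omega(\eps^{-1/2})$ iterations, even with strong convexity and local proximal oracles. Linear rates have been obtained under piecewise linear-quadratic structure \cite{latafat2019}, under stability conditions \cite{yuan2026}, and asymptotically under partial smoothness \cite{chen2026}. These rates depend on the geometry of the nonsmooth terms. In the centralized setting, Dong et al.\ \cite{dong2022} use cutting planes for sums in which every term has few variables.

\noindent\textbf{Our contribution}. We allow arbitrary finite convex private terms and closed convex private sets that split along a common partition into blocks of size $b$. The local smooth parts are convex, their average is strongly convex, and a ball inside the feasible set is known. Theorem~\ref{th:main} gives a method with feasible iterates and rate $(1-\frac1{2\sqrt\kappa})^k$. One iteration costs one gradient, $O(b^3\log 2b)$ subgradient and separation calls, and $O(b^3\log(2b)\,\chi\log(mb))$ rounds with $O(1)$ vectors per message. Neither the rate nor these counts depend on the dimension, the accuracy, or the nonsmooth terms. Theorem~\ref{th:lower} extends the bound of \cite{yarmoshik2026} to all deterministic methods. Hence our round complexity has the optimal order for fixed $b$, $\kappa\ge4$, $16\le\chi\le\sqrt m$, small $\eps$ and large dimension.

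Solving each proximal subproblem to the accuracy required by inexact proximal theory \cite{schmidt2011} would take a growing number of cuts, each with a growing number of gossip rounds. Three devices keep both numbers bounded. First, the nodes maintain ellipsoids that approximate sublevel sets of the subproblem. In these coordinates a fixed consensus accuracy suffices, although the subgradients are discontinuous. Second, the residual of each subproblem is fed into the next one. It may be huge in the Euclidean norm, so we measure it in a norm defined by the subproblem. Third, ellipsoids are stored at all scales and refreshed a few at a time, so a block can follow a sudden large move at no extra cost.

The construction uses several known tools: the similar triangles method \cite{gasnikov2018}, shallow cuts \cite{gls1988}, accuracy certificates \cite{nemirovski2010}, gradient tracking \cite{nedic2017}, error feedback \cite{stich2020} and redundant binary counters \cite{clancy1977}. Paying for gradient differences with a Bregman term follows \cite{li2024}.

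\section{Problem Statement}

Node $i\in\{1,\ldots,m\}$, where $m\ge2$, holds functions $f_i,g_i$ and a set $Q_i\subseteq\R^d$. The nodes solve
\begin{align}\label{eq:problem}
\min_{x\in Q}\ h(x)=f(x)+g(x),\quad f=\frac1m\sum_{i=1}^m f_i,\quad g=\frac1m\sum_{i=1}^m g_i,\quad Q=\bigcap_{i=1}^m Q_i .
\end{align}

\subsection{Notation}

The Euclidean and spectral norms are denoted by $\norm{\cdot}$, and $\cB$ is the closed unit ball. We write $d=nb$ and $x=(x_{(1)},\ldots,x_{(n)})$ with $x_{(j)}\in\R^b$. The solution of \eqref{eq:problem} is $x^*$, and $B_f(x,y)=f(x)-f(y)-\angles{\nabla f(y),x-y}$.

A quantity is \emph{common} if all nodes know it exactly. Vectors $a_1,\ldots,a_m$ are \emph{shares} of $a$ if node $i$ holds $a_i$ and $a=\frac1m\sum_i a_i$. Dropping the node index from shares always denotes their mean. We fix
\[
\beta=20b^2,\qquad \sigma=10^{-4}.
\]

\subsection{Objective Functions}

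\begin{assumption}\label{as:smooth}
Each $f_i:\R^d\to\R$ is convex and differentiable. The average $f$ is $L$-smooth and $\mu$-strongly convex with $\mu>0$. We put $\kappa=L/\mu$.
\end{assumption}
The averaged constants $L_g,\mu_g$ of \cite{rogozin2023} are admissible values of $L,\mu$.

\begin{assumption}\label{as:blocks}
We have $g_i(x)=\sum_{j=1}^n g_{ij}(x_{(j)})$ and $Q_i=\prod_{j=1}^n Q_{ij}$, where $g_{ij}:\R^b\to\R$ is convex and $Q_{ij}\subseteq\R^b$ is closed and convex.
\end{assumption}
Smaller blocks can be padded with dummy variables $z$ by adding $\frac\mu2\norm z^2$ to each $f_i$. A \emph{nonsmooth oracle call} at node $i$ and point $x$ returns a subgradient of $g_i$ at $x$. For each $j$ it also confirms that $x_{(j)}\in Q_{ij}$ or returns $s\neq0$ with $\angles{s,z-x_{(j)}}\le0$ for all $z\in Q_{ij}$.

\begin{assumption}\label{as:start}
The nodes know $x^0$ and $r,M>0$ such that $x^0+r\cB\subseteq Q$. For every $i$, the vector $\nabla f_i(x^0)$ and all subgradients of $g_i$ on this ball have norm at most $M$. We put $R=\max(r,2M/\mu)$.
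\end{assumption}
Such $r$ and $M$ exist for every interior point $x^0$ of $Q$. The set $Q$ may be unbounded, and so may the subgradients outside the ball. The nodes also know $L,\mu,m$ and the number $\chi$ below. Arithmetic is exact, and we count only oracle calls and communication rounds.

\subsection{Communication Network}

\begin{assumption}\label{as:network}
In round $t$ the nodes exchange messages along the edges of an undirected graph with a mixing matrix $W^t$. An off-diagonal entry $W^t_{ii'}$ is zero unless $i$ and $i'$ are neighbors in that round. Moreover, $W^t\one=\one$, $\one^\top W^t=\one^\top$ and $\norm{W^t-\frac1m\one\one^\top}\le1-\chi^{-1}$.
\end{assumption}

\begin{lemma}\label{lem:consensus}
\textup{(a)} Let $\eta\in(0,1)$. In $\lceil\chi\ln(m/\eta)\rceil$ rounds, shares $a_i$ of $a$ can be turned into shares $s_i=\Cons_\eta(a_1,\ldots,a_m)_i$ of $a$ with $\norm{s_i-a}\le\frac\eta m\sum_{i'}\norm{a_{i'}}$.

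\textup{(b)} If each node holds an element of a totally ordered set, then the largest element becomes common in $\lceil\chi\ln 2m\rceil$ rounds.
\end{lemma}
\begin{proof}
A product of $T$ consecutive mixing matrices preserves the mean and is within $e^{-T/\chi}$ of $\frac1m\one\one^\top$ in norm, hence in every entry. This gives (a). For $\eta=1/2$ all entries are nonzero, so time-respecting paths join all ordered pairs of nodes. Forwarding the largest element seen gives (b). \qed
\end{proof}
By (b) with the lexicographic order, the nodes can agree exactly on one of several locally held vectors. Our method uses the network only through this lemma.

\section{Inexact Proximal Framework}\label{sec:framework}

Throughout this section we work with one block $\R^b$.

\subsection{Cutting Planes with Inexact Averages}

\begin{lemma}\label{lem:local}
Let node $i$ hold a convex function $\phi_i:\R^b\to\R$ and a closed convex set $K_i$. Suppose that $\frac1m\sum_i\phi_i$ attains its minimum $\phi^*$ over $K=\bigcap_iK_i$. Put $\phi=\frac1m\sum_i\phi_i-\phi^*$ and $S=\{\xi\in K:\phi(\xi)\le1\}$. Let a known $\Lambda\ge\beta$ satisfy
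\begin{align}\label{eq:local_hyp}
\Lambda^{-1}\cB\subseteq K,\qquad \phi\le\Lambda\ \text{ on }\Lambda^{-1}\cB,\qquad S\subseteq\Lambda\cB,\qquad \norm{p_i}\le\Lambda
\end{align}
for some $p_i\in\partial\phi_i(0)$. With $O(b^3\log\Lambda)$ oracle calls per node, each followed by $O(\chi\log(m\Lambda))$ rounds, the nodes can compute the following.

\textup{(a)} A common point $c$ and a common invertible matrix $A$ such that $S\subseteq c+A\cB$, the set $c+\beta^{-1}A\cB$ lies in $K$, and $\phi\le\beta$ on that set. Node $i$ also obtains $a_i\in\partial\phi_i(c)$ and a share $s_i$ of $\frac1m\sum_{i'}a_{i'}$ with $\norm{A^\top s_i}\le\beta$.

\textup{(b)} A common convex combination $\bar\xi=\sum_{l\in\cF}\lambda_l\xi^l$ of points of $K$, and shares $q_i$ with $\norm{q_i}\le1$, such that for some $s^l\in\partial\phi(\xi^l)$
\begin{align}\label{eq:certificate}
\sum_{l\in\cF}\lambda_l\angles{s^l,\xi-\xi^l}\ge\angles{q,\xi-\bar\xi}-10b\qquad\text{for all }\xi\in K .
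\end{align}
\end{lemma}

\begin{proof}
Put $E_0=2\Lambda\cB$, $\tau=\Lambda^{-6}$ and $\eta=\tau/(m\Lambda^4)$. Let $\xi^*$ minimize $\phi$ on $K$.

\emph{Procedure.} Start from $E_0$. Given the current ellipsoid $c+A\cB$, probe the $2b+1$ points $c$ and $c\pm A_t/(4b)$, where $A_t$ are the columns of $A$. Each probe $\xi$ gets a common vector $\hat s$.
\begin{enumerate}
\item If $\xi\notin E_0$, then $\hat s=\xi$.
\item If $\xi\in E_0\setminus K$, the nodes detect this and agree on a separating vector $\hat s$ by Lemma~\ref{lem:consensus}(b).
\item Otherwise they obtain $a_i\in\partial\phi_i(\xi)$, compute $s_i=\Cons_\eta(a_1,\ldots,a_m)_i$, and agree on one of the $s_i$ as $\hat s$. The mean $s$ belongs to $\partial\phi(\xi)$.
\end{enumerate}
Let $\nu=\norm{A^\top\hat s}$. Call a probe \emph{flat} if it has type 3 and $\nu<9b$. If all probes are flat, stop. Otherwise take the first non-flat probe, intersect the ellipsoid with $\{\xi':\angles{\hat s,\xi'-c}\le\nu/(2b)\}$, and pass to the smallest ellipsoid containing the intersection. This shallow cut multiplies the volume by at most $e^{-1/(20b)}$ \cite[Section~3.3]{gls1988}; for $b=1$ the factor is $3/4$. The cut keeps every point $\xi'$ of the ellipsoid with
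\begin{align}\label{eq:survive}
\angles{\hat s,\xi'-\xi}\le\nu/(4b).
\end{align}

\emph{Consensus error.} The functions $\psi_i=\phi_i-\phi_i(0)-\angles{p_i,\cdot}$ are nonnegative. Their mean is at most $\Lambda+1$ on $\Lambda^{-1}\cB$, so each is at most $2m\Lambda$ there. For a probe $\xi$ of type 3, maximize the subgradient inequality for $\psi_i$ over this ball. It gives $\norm{a_i-p_i}\le2m\Lambda^2+\Lambda\angles{a_i-p_i,\xi}$. Averaging,
\[
\frac1m\sum_i\norm{a_i}\le\Lambda+2m\Lambda^2+2\Lambda^2(\norm s+\Lambda)\le\frac{m\Lambda^4}2(1+\norm s).
\]
Hence $\norm{s_i-s}\le\frac\tau2(1+\norm s)$ for all $i$. In particular $1+\norm s\le2(1+\norm{\hat s})$, and therefore
\begin{align}\label{eq:cons_error}
\norm{\hat s-s}\le\max_i\norm{s_i-s}\le\tau(1+\norm{\hat s}).
\end{align}

\emph{Termination.} By convexity, $S$ contains the ball $(1-\Lambda^{-1})\xi^*+\Lambda^{-2}\cB$. Suppose that the current ellipsoid contains $S$. Then $\norm{\hat s}\le\Lambda^2\nu$. For a probe $\xi$ of type 3 and $\xi'\in S$ it follows that
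\begin{align}\label{eq:cut_error}
|\angles{\hat s-s,\xi'-\xi}|\le3\Lambda\tau(1+\Lambda^2\nu)\le(1+\nu)/(8b).
\end{align}
Also $\angles{s,\xi'-\xi}\le\phi(\xi')-\phi(\xi)\le1$. Thus \eqref{eq:survive} holds on $S$ if $\nu\ge9b$. For types 1 and 2 its left side is nonpositive on $S$. So all ellipsoids contain $S$, and there are at most $20b^2\ln(2\Lambda^3)$ cuts.

\emph{Part (a).} At a flat probe, \eqref{eq:cut_error} gives
\[
\phi(\xi)\le\angles{s,\xi-\xi^*}\le2\nu+(1+\nu)/(8b)\le\beta.
\]
The convex hull of the last $2b+1$ probes lies in $K\cap E_0$ and contains $c+(4b^{3/2})^{-1}A\cB$. This proves the claims about $c$ and $A$, and shows that $\norm A\le2\Lambda^2$. At the last center, \eqref{eq:cons_error} yields $\norm{A^\top s_i}\le9b+4\Lambda^2\tau(1+9b\Lambda^2)\le\beta$.

\emph{Part (b).} Let $\cI$ and $\cF$ index all probes of types 2 and 3, respectively. For $l\in\cI$ put $s^l=s_i^l=\hat s^l$. Suppose that $\xi\in E_0$ satisfies $\angles{\hat s^l,\xi^l-\xi}\ge0$ for all $l\in\cI$. Then $\min_{l\in\cF}\angles{\hat s^l,\xi^l-\xi}\le9b$. Indeed, either this minimum is negative, or $\xi$ survives every cut and the last center gives the bound.

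The point $\xi=0$ satisfies the constraints indexed by $\cI$ strictly. By the minimax theorem and Lagrange duality, there are $\lambda_l\ge0$ with $\sum_{l\in\cF}\lambda_l=1$ and
\begin{align}\label{eq:weights}
\sum_{l\in\cF\cup\cI}\lambda_l\angles{\hat s^l,\xi^l-\xi}\le9b\qquad\text{for all }\xi\in E_0 .
\end{align}
This convex system has common data, and every node takes its least-norm solution.

For $l\in\cF$, the subgradient inequality on $\Lambda^{-1}\cB$ gives $\norm{s^l}/\Lambda\le\Lambda+\angles{s^l,\xi^l}$. Together with \eqref{eq:cons_error}, this implies $1+\norm{\hat s^l}\le2\Lambda(\Lambda+1+\angles{\hat s^l,\xi^l})$. By \eqref{eq:weights} at $\xi=0$,
\begin{align}\label{eq:weighted_norm}
\sum_{l\in\cF}\lambda_l(1+\norm{\hat s^l})\le2\Lambda(\Lambda+1+9b)\le4\Lambda^2 .
\end{align}
Define $\Theta(\xi)=\sum_{l\in\cF\cup\cI}\lambda_l\angles{s^l,\xi^l-\xi}$ and $q_i=\sum_{l\in\cF\cup\cI}\lambda_ls_i^l$. The function $\Theta$ is affine with gradient $-q$. By \eqref{eq:cons_error}, \eqref{eq:weights} and \eqref{eq:weighted_norm}, it is at most $9b+16\tau\Lambda^3\le10b$ on $E_0$. Since $\Theta(\xi^*)\ge0$ and $\xi^*+\Lambda\cB\subseteq E_0$, we get $\norm q\le10b/\Lambda\le1/2$. Hence $\norm{q_i}\le1/2+4\tau\Lambda^2\le1$.

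Finally, for $\xi\in K$ the terms of $\Theta(\xi)$ indexed by $\cI$ are nonnegative. So the left side of \eqref{eq:certificate} is at least $-\Theta(\xi)=\angles{q,\xi-\bar\xi}-\Theta(\bar\xi)$, and $\bar\xi\in E_0$. \qed
\end{proof}

\subsection{Charts of the Proximal Subproblem}

Fix a block $j$ and a step size $\alpha>0$. Put $\varphi_i=\alpha g_{ij}$ and $C=\bigcap_iQ_{ij}$. For a \emph{target} $v\in\R^b$ let
\[
P_v(z)=\frac1m\sum_i\varphi_i(z)+\frac12\norm{z-v}^2,\qquad D_v(z)=P_v(z)-P_v(z_v),
\]
where $z_v$ minimizes $P_v$ over $C$. Then $D_v(z)\ge\frac12\norm{z-z_v}^2$ on $C$, and so
\begin{align}\label{eq:diameter}
\norm{z-z'}^2\le4\big(D_v(z)+D_v(z')\big),\qquad z,z'\in C.
\end{align}
For a \emph{scale} $\delta>0$ we measure errors in the norm
\[
[e]_{v,\delta}=\sup_{z,z'\in C}\frac{\angles{e,z-z'}}{D_v(z)+D_v(z')+\delta^2}.
\]

\begin{definition}
A \emph{chart} for $(v,\delta)$ consists of a common point $c$, a common invertible matrix $A$ and shares $v_i$ of $v$ such that
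\begin{enumerate}
\item $\{z\in C: D_v(z)\le\delta^2\}\subseteq c+A\cB$;
\item the set $c+\beta^{-1}A\cB$ lies in $C$, and $D_v\le\beta\delta^2$ on it;
\item each $\varphi_i+\frac12\norm{\cdot-v_i}^2$ has a subgradient $p_i$ at $c$ with $\norm{A^\top p_i}\le\beta\delta^2$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:norm}
The following hold, with inequalities between functions understood on $C$.

\textup{(a)} $[e]_{v,\delta}\le\norm e/\delta$.

\textup{(b)} $D_{v'}\le2D_v+2\norm{v'-v}^2$.

\textup{(c)} If $[v'-v]_{v,\delta}\le1/2$, then $D_{v'}\le2D_v+\delta^2$ and $D_v\le2D_{v'}+\delta^2$.

\textup{(d)} A chart for $(v,\delta)$ satisfies $\norm{A^{-1}(z-z_v)}\le2\max(1,D_v(z)/\delta^2)$ for $z\in C$, and
\[
\tfrac14\delta^2[e]_{v,\delta}\le\norm{A^\top e}\le2\beta^2\delta^2[e]_{v,\delta}.
\]
\end{lemma}
\begin{proof}
Part (a) follows from \eqref{eq:diameter} and $2\delta\sqrt t\le t+\delta^2$. For (b) and (c) use the identity
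\begin{align}\label{eq:tilt}
P_{v'}(z)-P_{v'}(z')=D_v(z)-D_v(z')-\angles{v'-v,z-z'}.
\end{align}
With $z'=z_{v'}$, Young's inequality gives $D_{v'}(z)\le D_v(z)+\norm{v'-v}^2+\frac12D_{v'}(z)$, which is (b). In (c), the inner product is at most $\frac12(D_v(z)+D_v(z')+\delta^2)$ in absolute value. The choices $z'=z_{v'}$ and $z'=z_v$ give the two claims.

For (d) let $t=\max(1,D_v(z)/\delta^2)$. By convexity, both $z_v$ and $z_v+(z-z_v)/t$ lie in $c+A\cB$, which proves the first claim. Applying it to $z$ and to $z'$ gives the lower bound on $\norm{A^\top e}$. For the upper bound take $z,z'=c\pm\beta^{-1}A\xi$ with $\norm\xi=1$ in the definition of $[e]_{v,\delta}$. \qed
\end{proof}

\begin{lemma}\label{lem:update}
Suppose that the nodes hold a chart for $(v,\delta)$ and shares $\zeta_i$ of $v'-v$. Let either $\max_i\norm{\zeta_i}\le5\delta$ or $\max_i[\zeta_i]_{v,\delta}\le1/2$. With $O(b^3\log2b)$ oracle calls, each followed by $O(\chi\log(mb))$ rounds, they can compute either of the following.

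\textup{(a)} A chart for $(v',\delta')$, for a given $\delta'\in\{\delta,\delta/2\}$.

\textup{(b)} A common point $u\in C$ and shares $e_i$ with $[e_i]_{v,\delta}\le\sigma$ such that
\[
P_v(z)\ge P_v(u)+\tfrac12\norm{z-u}^2+\angles{e+\zeta,z-u}-\sigma\delta^2\qquad\text{for all }z\in C.
\]
\end{lemma}
\begin{proof}
In case (b) set $\delta'^2=\sigma\delta^2/(10b)$. Substitute $z=c+A\xi$, let $K_i$ be the preimage of $Q_{ij}$, and put
\[
\phi_i(\xi)=\frac{\varphi_i(z)+\frac12\norm{z-v_i-\zeta_i}^2}{\delta'^2},\qquad \Lambda=\frac{11\beta^2\delta^2}{\delta'^2}.
\]
Then $\phi(\xi)=D_{v'}(z)/\delta'^2$ and $\log\Lambda=O(\log2b)$. Under either hypothesis on $\zeta_i$, Lemma~\ref{lem:norm} gives
\[
[\zeta_i]_{v,\delta}\le5,\qquad D_{v'}\le2D_v+50\delta^2,\qquad D_v\le2D_{v'}+50\delta^2.
\]
Hence $\phi\le(2\beta+50)\delta^2/\delta'^2$ on $\beta^{-1}\cB\subseteq K$. If $\xi\in S$, then $D_v(z)\le52\delta^2$, so $\norm\xi\le105$ by Lemma~\ref{lem:norm}(d). By the same lemma, $\phi_i$ has a subgradient at $0$ of norm at most $(\beta+10\beta^2)\delta^2/\delta'^2$. Thus \eqref{eq:local_hyp} holds.

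For (a), map the ellipsoid of Lemma~\ref{lem:local}(a) back to the variable $z$, and take $v_i'=v_i+\zeta_i+\delta'^2A^{-\top}(a_i-s_i)$. These are shares of $v'$. The function $\varphi_i+\frac12\norm{\cdot-v_i'}^2$ has the subgradient $\delta'^2A^{-\top}s_i$ at the new center, so all three chart conditions hold.

For (b), put $u=c+A\bar\xi$ and $e_i=\delta'^2A^{-\top}q_i$. Lemma~\ref{lem:norm}(d) gives $[e_i]_{v,\delta}\le4\delta'^2/\delta^2\le\sigma$. With $z^l=c+A\xi^l$ we have
\begin{align*}
P_{v'}(z)&\overset{\circledOne}{\ge}\sum_{l\in\cF}\lambda_l\Big[P_{v'}(z^l)+\tfrac12\norm{z-z^l}^2+\delta'^2\angles{s^l,\xi-\xi^l}\Big]\\
&\overset{\circledTwo}{\ge}P_{v'}(u)+\tfrac12\norm{z-u}^2+\angles{e,z-u}-\sigma\delta^2 .
\end{align*}
Here $\circledOne$ is strong convexity, and $\circledTwo$ uses Jensen's inequality and \eqref{eq:certificate}. Now apply \eqref{eq:tilt}. \qed
\end{proof}

\subsection{Tracking a Moving Target}

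Let $v^{-1},v^0,v^1,\ldots$ be targets, possibly chosen adaptively, and let $\theta\in(0,1)$. At step $k\ge0$ the nodes receive shares $\zeta_i^k$ of $v^k-v^{k-1}$. A single chart cannot follow a move much larger than its scale. The nodes therefore store charts at the scales $\rho_\ell=2^{-\ell}\rho_0$, $\ell=0,\ldots,J$, where $J$ varies.

Each chart was built for some past target, and node $i$ keeps the sum of the $\zeta_i^k$ received since then. These sums are the shares used when Lemma~\ref{lem:update}(a) is applied to that chart. Chart $\ell$ also has a common counter $t_\ell$. Initially all charts are for the target $v^{-1}$, all counters are zero, $e_i^0=0$ and $\delta_{-1}=\rho_J$.

\begin{algorithm}[H]
\caption{Step $k$ of the proximal tracker for one block}\label{alg:tracker}
\begin{algorithmic}[1]
\STATE Agree on $\Delta_k=\max_i\norm{\zeta_i^k}$. Delete all charts with $\rho_\ell<\Delta_k$. Let $J$ be the largest remaining index.
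\FOR{three repetitions}
\STATE If some counter equals $2$, take the largest such index $\ell$. Rebuild chart $\ell$ for $(v^k,\rho_\ell)$, set $t_\ell=0$, and increase $t_{\ell-1}$ by one if $\ell>0$.\label{line:carry}
\STATE Increase $t_J$ by one.\label{line:tick}
\ENDFOR
\STATE Put $\delta_k=\rho_{J+1}$. From chart $J$ build a chart for $(v^k,\delta_k)$ and append it with counter $0$.\label{line:push}
\STATE Apply Lemma~\ref{lem:update}(b) to the new chart with $\zeta_i=-(1-\theta)e_i^k$. Call the output $u^{k+1}$, $e_i^{k+1}$.\label{line:solve}
\end{algorithmic}
\end{algorithm}

Abbreviate $P_k=P_{v^k}$, $D_k=D_{v^k}$ and $[\cdot]_k=[\cdot]_{v^k,\delta_k}$.

\begin{lemma}\label{lem:tracker}
As long as $\Delta_k\le\rho_0$, each step applies Lemma~\ref{lem:update} at most five times, and its hypotheses hold each time. Moreover,
\begin{align}\label{eq:scales}
\tfrac12\max(\delta_{k-1},\Delta_k)\le\delta_k\le\max(\tfrac12\delta_{k-1},\Delta_k),\qquad [e_i^{k+1}]_k\le\sigma,
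\end{align}
and for all $z\in C$
\begin{align}\label{eq:shaped}
P_k(z)\ge P_k(u^{k+1})&+\tfrac12\norm{z-u^{k+1}}^2\notag\\
&+\angles{e^{k+1}-(1-\theta)e^k,z-u^{k+1}}-\sigma\delta_k^2 .
\end{align}
\end{lemma}
\begin{proof}
Chart $0$ is never deleted, and the bounds on $\delta_k$ follow from the deletion rule.

First, the counters stay in $\{0,1,2\}$, with a $0$ between any two $2$'s. Deleting the last counters or appending a zero preserves this. In line~\ref{line:carry} we have $t_{\ell-1}\le1$ beforehand. If $t_{\ell-1}$ becomes $2$, then it was $1$, so the zero separating $\ell$ from any earlier $2$ remains. After that line, $t_\ell=0$ and no later counter equals $2$. So if line~\ref{line:tick} creates a $2$, then either it is the only one or $t_\ell$ separates it from the others.

Second, let the \emph{age} of a chart be the sum of the $\Delta_k$ received since it was built. We claim that after each step the age of chart $\ell$ is at most
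\[
T_\ell=\sum_{\ell'\ge\ell}t_{\ell'}\rho_{\ell'}\le4\rho_\ell.
\]
A chart built during the step has age zero. For any other chart, deletion lowers $T_\ell$ by at most $2\rho_J$, line~\ref{line:carry} does not change it, and line~\ref{line:tick} adds $3\rho_J$ in total. The net gain is at least $\rho_J\ge\Delta_k$, which proves the claim. Hence during a step each remaining chart has age at most $4\rho_\ell+\Delta_k\le5\rho_\ell$, as lines~\ref{line:carry} and~\ref{line:push} require.

Third, $\Delta_k\le2\delta_k$ and $\delta_{k-1}\le2\delta_k$, so Lemma~\ref{lem:norm}(b) gives
\begin{align}\label{eq:transfer}
D_{k-1}\le2D_k+8\delta_k^2,\qquad [\cdot]_k\le20[\cdot]_{k-1}.
\end{align}
By induction $[e_i^k]_k\le20\sigma\le1/2$, as line~\ref{line:solve} requires. The remaining claims are those of Lemma~\ref{lem:update}(b). \qed
\end{proof}

The linear error in \eqref{eq:shaped} is a weighted difference of consecutive residuals, so it nearly telescopes. The next lemma makes this precise. For exact proximal steps it holds with $V_k=\frac12\norm{z-u^k}^2$ and no error term.

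\begin{lemma}\label{lem:potential}
In the setting of Lemma~\ref{lem:tracker}, fix $u^0,z\in C$. There are numbers $V_k\ge\frac18\norm{z-u^k}^2$ with $V_0=\frac12\norm{z-u^0}^2$ and
\begin{align}\label{eq:potential}
V_{k+1}\le(1-\theta)\Big(V_k-\tfrac12\norm{z-u^k}^2\Big)+P_k(z)-P_k(u^{k+1})+90\sigma\delta_k^2 .
\end{align}
\end{lemma}
\begin{proof}
We have $[e^k]_k\le20\sigma$ and $[e^{k+1}]_k\le\sigma$. Inequality \eqref{eq:shaped} at the minimizer of $P_k$ gives $D_k(u^{k+1})\le21\sigma(D_k(u^{k+1})+\delta_k^2)+\sigma\delta_k^2$. Thus
\begin{align}\label{eq:gap}
D_k(u^{k+1})\le23\sigma\delta_k^2\le\delta_k^2 .
\end{align}
Define
\[
V_{k+1}=P_k(z)-P_k(u^{k+1})+(1-\theta)\angles{e^k,z-u^{k+1}}+70\sigma\delta_k^2 .
\]
The bound on $[e^k]_k$, then \eqref{eq:gap}, and then \eqref{eq:diameter} give
\begin{align*}
V_{k+1}&\ge\tfrac12D_k(z)-\tfrac32D_k(u^{k+1})+50\sigma\delta_k^2\\
&\ge\tfrac12\big(D_k(z)+D_k(u^{k+1})\big)\ge\tfrac18\norm{z-u^{k+1}}^2 .
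\end{align*}
For $k=0$, inequality \eqref{eq:potential} holds because $e^0=0$. For $k\ge1$, inequality \eqref{eq:shaped} at step $k-1$ shows that
\[
\angles{e^k,z-u^k}\le V_k-\tfrac12\norm{z-u^k}^2 .
\]
By \eqref{eq:scales}, \eqref{eq:transfer} and \eqref{eq:gap},
\[
\angles{e^k,u^k-u^{k+1}}\le\sigma\big(D_{k-1}(u^k)+D_{k-1}(u^{k+1})+\delta_{k-1}^2\big)\le(4+10+4)\sigma\delta_k^2 .
\]
Inserting the last two bounds into the definition of $V_{k+1}$ gives \eqref{eq:potential}. \qed
\end{proof}

\section{Accelerated Algorithm and Convergence}

Set
\[
\theta=\frac1{2\sqrt\kappa},\qquad\alpha=\frac\theta\mu,\qquad\rho_0=16\sqrt\kappa R .
\]
The trackers of the $n$ blocks run in lockstep, each padded to its worst-case number of probes. Their probes and messages are concatenated. Thus one nonsmooth oracle call serves all blocks, and a message consists of $O(1)$ vectors in $\R^d$.

\begin{algorithm}[H]
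\caption{Accelerated method with proximal tracking}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $u^0=w^{-1}=v^{-1}=x^0$, with the convention $\nabla f_i(y^{-1})=0$
\STATE In each block $j$, build charts for $(x^0_{(j)},\rho_\ell)$, $\ell=0,\ldots,\lceil\log_2(16\sqrt{\kappa n})\rceil$.
\FOR{$k=0,1,2,\ldots$}
\STATE $y^k=(x^k+\theta u^k)/(1+\theta)$, \quad $w^k=(1-\theta)u^k+\theta y^k$
\STATE $a_i^k=\nabla f_i(y^k)-\nabla f_i(y^{k-1})$
\STATE $\zeta_i^k=w^k-w^{k-1}-\alpha\Cons_{1/m}(a_1^k,\ldots,a_m^k)_i$
\STATE Obtain $u^{k+1}$ by applying Algorithm~\ref{alg:tracker} to each block of the shares $\zeta_i^k$.
\STATE $x^{k+1}=(1-\theta)x^k+\theta u^{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The points $x^k,y^k,w^k,u^k$ are common and belong to $Q$. Consensus preserves means, so the target is exactly $v^k=w^k-\alpha\nabla f(y^k)$. From now on $P_k(z)=\alpha g(z)+\frac12\norm{z-v^k}^2$ is the sum of the block subproblems, and $\Delta_k,\delta_k\in\R^n$ collect the block values. Define $H_k=(h(x^k)-h(x^*))/\mu$, $S_{-1}=R^2/72$ and, for $k\ge0$,
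\[
S_k=\frac{1-\theta}\mu B_f(x^k,y^k)+\frac38\norm{u^{k+1}-w^k}^2+\frac{\theta(1-\theta)}2\norm{u^k-y^k}^2 .
\]
The next lemma shows that $S_k$ is a surplus in the usual descent inequality and that it bounds the motion of the target.

\begin{lemma}\label{lem:outer}
Every completed iteration satisfies
\begin{align}
H_{k+1}+P_k(x^*)-P_k(u^{k+1})&\le(1-\theta)\Big(H_k+\tfrac12\norm{x^*-u^k}^2\Big)-S_k,\label{eq:descent}\\
\norm{\Delta_k}^2&\le18(S_k+S_{k-1}).\label{eq:motion}
\end{align}
\end{lemma}
\begin{proof}
Let $h_k(z)=f(y^k)+\angles{\nabla f(y^k),z-y^k}+g(z)$. We have $x^{k+1}-y^k=\theta(u^{k+1}-w^k)$ and $L\theta^2=\mu/4$. Therefore
\begin{align*}
h(x^{k+1})&\overset{\circledOne}{\le}(1-\theta)h_k(x^k)+\theta h_k(u^{k+1})+\tfrac\mu8\norm{u^{k+1}-w^k}^2\\
&\overset{\circledTwo}{=}(1-\theta)h_k(x^k)+\theta h_k(x^*)+\tfrac\mu2\norm{x^*-w^k}^2-\tfrac{3\mu}8\norm{u^{k+1}-w^k}^2\\
&\qquad-\mu\big(P_k(x^*)-P_k(u^{k+1})\big).
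\end{align*}
Here $\circledOne$ uses smoothness of $f$ and convexity of $h_k$. For $\circledTwo$, note that $\mu P_k$ differs from $\theta h_k+\frac\mu2\norm{\cdot-w^k}^2$ by a constant. To obtain \eqref{eq:descent}, substitute
\begin{gather*}
h_k(x^k)=h(x^k)-B_f(x^k,y^k),\qquad h_k(x^*)\le h(x^*)-\tfrac\mu2\norm{x^*-y^k}^2,\\
\norm{x^*-w^k}^2=(1-\theta)\norm{x^*-u^k}^2+\theta\norm{x^*-y^k}^2-\theta(1-\theta)\norm{u^k-y^k}^2 .
\end{gather*}

Next, $\norm{\Delta_k}\le\norm{\zeta^k}+(\sum_i\norm{\zeta_i^k-\zeta^k}^2)^{1/2}$. Lemma~\ref{lem:consensus}(a) then gives
\begin{align}\label{eq:motion_raw}
\norm{\Delta_k}\le\norm{w^k-w^{k-1}}+\alpha\norm{a^k}+\frac\alpha{m^{3/2}}\sum_i\norm{a_i^k}.
\end{align}
For $k=0$ this is at most $2\alpha M\le R/2$, which proves \eqref{eq:motion}.

Let $k\ge1$. Since $0\le B_{f_i}\le mB_f$, each $f_i$ is $mL$-smooth. A convex $L'$-smooth function $\psi$ satisfies $\norm{\nabla\psi(x)-\nabla\psi(y)}^2\le2L'B_\psi(x,y)$. Apply this to $f$ and to each $f_i$ at the pairs $(x^k,y^k)$ and $(x^k,y^{k-1})$. Each of the last two terms of \eqref{eq:motion_raw} is then at most
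\[
\alpha\sqrt{2LB_f(x^k,y^k)}+\alpha\sqrt{2LB_f(x^k,y^{k-1})}\le\sqrt{S_k}+\tfrac14\norm{u^k-w^{k-1}} .
\]
We used $\alpha^2L=1/(4\mu)$, $\theta\le1/2$ and $B_f(x^k,y^{k-1})\le\frac\mu8\norm{u^k-w^{k-1}}^2$. Also
\[
\norm{w^k-w^{k-1}}\le\theta\norm{u^k-y^k}+\norm{u^k-w^{k-1}}\le\sqrt{2S_k}+\norm{u^k-w^{k-1}}.
\]
Since $\norm{u^k-w^{k-1}}^2\le\frac83S_{k-1}$, we get $\norm{\Delta_k}\le(2+\sqrt2)\sqrt{S_k}+\sqrt{6S_{k-1}}$. The Cauchy--Schwarz inequality gives \eqref{eq:motion}. \qed
\end{proof}

\begin{theorem}\label{th:main}
Under Assumptions~\ref{as:smooth}--\ref{as:network}, Algorithm~\ref{alg:main} produces common points $x^k\in Q$ with
\[
h(x^k)-h(x^*)\le2\mu R^2\Big(1-\frac1{2\sqrt\kappa}\Big)^k .
\]
Put $\Gamma=\log(2md\kappa R/r)$. Accuracy $\eps\le\mu R^2$ is reached with
\[
N=\Big\lceil2\sqrt\kappa\,\ln\frac{2\mu R^2}\eps\Big\rceil
\]
gradient calls per node, $O\big(b^3\log(2b)(N+\Gamma)\big)$ nonsmooth oracle calls per node, and
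\[
N_{comm}=O\Big(b^3\log(2b)\,\chi\,\big(N\log(mb)+\Gamma^2\big)\Big)
\]
communication rounds with $O(1)$ vectors per message. The hidden constants are absolute.
\end{theorem}
\begin{proof}
\emph{Initialization.} In block $j$ put $v=x^0_{(j)}$, $z=v+r\xi$ and
\[
\phi_i(\xi)=\big(\varphi_i(z)+\tfrac12\norm{z-v}^2\big)/\rho_0^2 .
\]
On $v+r\cB$ the subgradients of $P_v$ have norm at most $\alpha M+r\le5R/4$. By strong convexity, $D_v\le R^2$ there, so $\cB\subseteq S$. Then \eqref{eq:diameter} gives $S\subseteq(3\rho_0/r)\cB$. The subgradients of $\phi_i$ at $0$ have norm at most $1$. Hence Lemma~\ref{lem:local} applies with $\Lambda=\beta+3\rho_0/r$ and yields a chart for $(v,\rho_0)$, as in the proof of Lemma~\ref{lem:update}(a). This takes $O(b^3\Gamma)$ calls and $O(b^3\chi\Gamma^2)$ rounds.

The other $O(\Gamma)$ charts come from Lemma~\ref{lem:update}(a) with $\zeta_i=0$. The smallest scale is at most $R/\sqrt n$, so $\norm{\delta_{-1}}\le R$.

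\emph{Convergence.} Let $V_k$ be the sum over the blocks of the numbers in Lemma~\ref{lem:potential} for $z=x^*_{(j)}$. Put $\gamma=90\sigma<1/108$ and
\[
\Phi_k=H_k+V_k+\gamma\norm{\delta_{k-1}}^2+\tfrac23S_{k-1}.
\]
All four terms are nonnegative. The function $h$ has a subgradient of norm at most $\mu R$ at $x^0$. By strong convexity, $H_0\le R^2/2$ and $V_0\le R^2/2$. Thus $\Phi_0\le2R^2$.

Suppose that $k$ iterations are complete and $\Phi_0,\ldots,\Phi_k\le2R^2$. We first check that the trackers can make step $k$. We have $H_l\ge\frac12\norm{x^l-x^*}^2$ and $V_l\ge\frac18\norm{u^l-x^*}^2$. So for $l\le k$ the points $x^l,u^l,y^l,w^l$ lie within $4R$ of $x^*$. Inequality \eqref{eq:motion_raw} does not involve $u^{k+1}$. For $k\ge1$ it gives
\[
\norm{\Delta_k}\le8R+\alpha\norm{a^k}+\frac{\alpha}{m^{3/2}}\sum_i\norm{a_i^k}\le8R+16\alpha LR\le\rho_0,
\]
because $\frac1m\sum_i\norm{a_i^k}\le\sqrt{2mLB_f(y^k,y^{k-1})}\le8\sqrt mLR$. For $k=0$ we have $\norm{\Delta_0}\le R/2$. Hence Lemmas~\ref{lem:tracker} and~\ref{lem:potential} apply to step $k$.

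Sum \eqref{eq:potential} over the blocks and add \eqref{eq:descent}:
\[
H_{k+1}+V_{k+1}\le(1-\theta)(H_k+V_k)-S_k+\gamma\norm{\delta_k}^2 .
\]
By \eqref{eq:scales} and \eqref{eq:motion}, $\norm{\delta_k}^2\le\frac14\norm{\delta_{k-1}}^2+18(S_k+S_{k-1})$. Using $36\gamma\le1/3$ and $1-\theta\ge1/2$, we obtain
\begin{align*}
\Phi_{k+1}&\le(1-\theta)(H_k+V_k)-\tfrac13S_k+2\gamma\norm{\delta_k}^2\\
&\le(1-\theta)(H_k+V_k)+\tfrac\gamma2\norm{\delta_{k-1}}^2+\tfrac13S_{k-1}\le(1-\theta)\Phi_k .
\end{align*}
This closes the induction and proves the rate.

\emph{Cost.} An iteration uses one gradient, one consensus for $\zeta_i^k$, one agreement on $\Delta_k$, and at most five applications of Lemma~\ref{lem:update}. Adding the initialization gives the stated counts. \qed
\end{proof}

\begin{remark}
A block whose term and set are shared by all nodes, with a computable proximal operator, may have any dimension and needs no charts. Put $\delta_k=\frac12\max(\delta_{k-1},\Delta_k)$ and $\eta=\sigma/16$. Node $i$ keeps a share $v_i$ of the target, initially equal to $v^{-1}$. At step $k$ the nodes replace the shares $v_i+\zeta_i^k$ and $e_i^k$ by their $\Cons_\eta$ outputs $v_i$ and $\tilde e_i$. They agree on one vector $\hat p$ among the $p_i=v_i-(1-\theta)\tilde e_i$, and set $u^{k+1}=z_{\hat p}$ and $e_i^{k+1}=\hat p-p_i$.

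Then $\hat p-v^k=e^{k+1}-(1-\theta)e^k$, so \eqref{eq:shaped} holds. Lemma~\ref{lem:consensus}(a), applied to deviations from the mean, gives by induction $\norm{v_i-v^k}\le6\eta\delta_k$ and $\norm{e_i^{k+1}}\le\sigma\delta_k$. Hence \eqref{eq:scales} holds by Lemma~\ref{lem:norm}(a), and the convergence proof is unchanged. With a single such block, the problem of \cite{rogozin2023} is solved under our assumptions in $O(\chi N\log m)$ rounds.
\end{remark}

\section{Lower Bound}

The bound of \cite{yarmoshik2026} concerns span methods, and Algorithm~\ref{alg:main} is not one. We therefore prove it for all deterministic methods with arbitrary messages. The proof uses the standard split chain function and resisting oracle \cite{nemirovski1983,arjevani2015}.

\begin{theorem}\label{th:lower}
Let $\chi\ge16$, $m\ge3\chi$, $\kappa>1$, and let $K\ge1$ be an integer. Put $T=\lfloor\frac\chi{16}\ln\frac m\chi\rfloor$ and $q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. Consider a deterministic method that makes at most $KT$ rounds and at most $d-m-K-1$ first-order oracle calls in total. There is an instance satisfying Assumptions~\ref{as:smooth}--\ref{as:network}, with $g_i=0$, $Q_i=\R^d$, $x^0=0$, $r=1$ and $M=mL$, on which the output $x$ of every node satisfies
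\[
h(x)-h(x^*)\ge\tfrac\mu2q^{2K+2}.
\]
\end{theorem}
\begin{proof}
\emph{Network.} Divide time into $K$ phases of $T$ rounds. In odd phases node $1$ is \emph{active} and node $m$ is \emph{passive}; in even phases they exchange roles. At the start of a phase let $I$ contain only the active node. In each round choose a set $I'$ of $\lceil16|I|/\chi\rceil$ further nodes, avoiding the passive one. The graph consists of a clique on $I\cup I'$ and a clique on the complement of $I$. After the round, add $I'$ to $I$.

After $t\le T$ rounds we have $|I|\le(1+\chi/16)e^{16t/\chi}<m$, so these choices are possible. Nothing that the active node learns during a phase reaches the passive node in that phase.

Let $W$ be the mean of the two orthogonal projections that average over one clique and fix the other coordinates. Take $p\perp\one$. Let $a,a'$ be its means over the first and second clique, and let $U,U'$ be the corresponding sums of squared deviations. Then $p^\top p-p^\top Wp=\frac12(U+U')$ and $|I'|(a-a')^2\le2(U+U')$. Hence
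\[
\norm p^2\le\sum_i(p_i-a')^2\le2U+U'+2|I|(a-a')^2\le\Big(2+\frac\chi4\Big)(U+U')\le\frac\chi2(U+U').
\]
As $W$ is positive semidefinite, Assumption~\ref{as:network} holds.

\emph{Functions.} For orthonormal $o_1,\ldots,o_{K+1}$ put $z_t=\angles{o_t,x}$ and $z_0=1$. Link $t\le K+1$ is the function $(z_t-z_{t-1})^2$, and link $K+2$ is $(1-q)z_{K+1}^2$. Every $f_i$ contains $\frac\mu2\norm x^2$. Node $1$ also holds the odd links and node $m$ the even links, each multiplied by $m(L-\mu)/8$. Assumptions~\ref{as:smooth}--\ref{as:start} hold. Since $q+q^{-1}=2+4/(\kappa-1)$, the optimality conditions give $x^*=\sum_tq^to_t$.

We choose the vectors while simulating the method. In phase $t$, first simulate the passive node and the computations that can influence it, answering its queries with its links of index below $t$. Choose $o_t$ orthogonal to all queries made so far and to $o_1,\ldots,o_{t-1}$. Then simulate the rest of the phase, answering the active node with its links of index at most $t$. At the end choose $o_{K+1}$ orthogonal to all queries, all $m$ outputs and the earlier vectors. The dimension permits these choices.

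Every omitted link vanishes, together with its gradient, at the query where it was omitted. So all answers are correct for the final instance. Each output satisfies $\norm{x-x^*}\ge q^{K+1}$, and strong convexity finishes the proof. \qed
\end{proof}

For $\kappa\ge4$ we have $\ln(1/q)\le4/\sqrt\kappa$. So for small $\eps$ and large $d$, a deterministic method needs $\Omega(\chi\log(m/\chi)\sqrt\kappa\log(1/\eps))$ rounds. Now fix $b$ and let $\eps\to0$. Algorithm~\ref{alg:main} meets the oracle budget of Theorem~\ref{th:lower} in a dimension $d=O(m\sqrt\kappa\log(1/\eps))$, where $\Gamma^2$ is of lower order than $N$. The two theorems therefore match up to a constant factor when $16\le\chi\le\sqrt m$.

\section{Conclusion}

Under Assumptions~\ref{as:smooth}--\ref{as:network}, private nonsmooth terms and constraints on blocks of fixed size admit the accelerated linear rate with a bounded number of oracle and consensus calls per iteration. In the range where Theorems~\ref{th:main} and~\ref{th:lower} match, they do not increase the order of the communication complexity of the smooth problem.

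We have not optimized the constants, and a node may store $O(N+\Gamma)$ charts per block. Some polynomial dependence of the oracle count on $b$ is necessary, since the case $b=d$ contains general nonsmooth convex optimization \cite{nemirovski1983}. The best power of $b$ remains open, as does the question of whether max-consensus can be avoided.

\end{document}
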